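# Paced Progressing Switching: An Optimal Logarithmic Speedup Factor for Real-Time Networks-on-Chip with Bounded Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching protocol for a real-time network-on-chip (NoC) should need small buffers, decide locally, and admit a simple timing analysis. We determine how much link speed these requirements cost for constrained-deadline sporadic flows on a synchronous network with static routes of at most $\eta$ links. Both fixed-priority wormhole switching and the Simultaneous Progressing Switching Protocols (SP²) can require links $\Omega(\eta)$ times faster than an optimal schedule does.

We propose *Paced Progressing Switching* (PPS), which arbitrates each link locally and buffers one flit per flow and link. Suppose that every message meets its deadline in isolation and that every link passes two elementary uniprocessor conditions. Then PPS meets all deadlines with speedup $O(\log\eta)$, on any topology. These conditions are necessary even for clairvoyant schedules with unlimited buffers.

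We also prove a matching lower bound. Every protocol with bounded buffers, even a centralized and clairvoyant one, needs speedup $\Omega(\log\eta)$, already on a two-dimensional mesh with prescribed non-minimal routes. Hence the optimal speedup factor of bounded-buffer switching is $\Theta(\log\eta)$. The constant in the upper bound is large.

**Keywords:** Network-on-Chip, Real-Time Scheduling, Wormhole Switching, Speedup Factor

## I. Introduction

The cores of a many-core chip exchange messages over a network-on-chip. Memory in the routers is expensive, so a message is cut into *flits*, of which a router stores only a few. A message therefore stretches over many links, and a delay on one link can stall it on all the others. A hard real-time system must meet its deadlines despite this coupling.

Two strategies are common. Static reservation, such as time-division multiplexing [7], isolates the flows. It also permanently reserves the bandwidth that a flow needs only while an urgent message is in transit. Priority-based wormhole switching shares the bandwidth dynamically, but its analysis must account for indirect interference and backpressure, and has been corrected several times [2]–[5].

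Ueter, von der Brüggen, Chen, Mitra, and Venkataramani [1] traced this difficulty to the many ways in which a message can progress along its route. In their SP² protocols, a message holds either all of its links or none, which permits a uniprocessor analysis but requires global arbitration. They posed the general *scheduler design problem* and suggested looking for predictable protocols between SP² and wormhole switching.

We measure a protocol by its *speedup factor*: how much faster its links must be for it to handle every flow set that an optimal schedule can handle.

**Contributions:** We consider constrained-deadline sporadic flows, synchronized routers, and arbitrary static routes of at most $\eta$ links.

- *Can a NoC be verified one link at a time, as a collection of independent uniprocessors?* Yes, with speedup $O(\log\eta)$. Our protocol needs one virtual channel of one flit per flow and link, and all its run-time decisions are local. Its test has no terms for indirect interference, jitter, or backpressure (Theorem 2).
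- *Can another protocol with bounded buffers do better?* Only by a constant factor. There are feasible flow sets for which every schedule with bounded buffers needs speedup $\Omega(\log\eta)$ (Theorem 3). With unlimited buffers, our link-by-link test still requires logarithmic speedup (Theorem 4).
- *How far from optimal are the two existing extremes?* Exponentially far. SP² under any arbitration rule needs speedup $\Omega(\eta)$. So does fixed-priority wormhole switching with buffers of at least two flits, under any priority order (Theorem 1).

## II. System Model and Problem Definition

### A. Switching Mechanisms

A NoC is a directed graph of cores, routers, and identical links. Links to and from cores are treated like all other links. The network is synchronous. At *speed* $\sigma\in\mathbb N$, a time unit consists of $\sigma$ *cycles*. In one cycle, a link carries at most one flit and a flit crosses at most one link.

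The source and the destination of a flow can store whole messages. Behind every link of its route except the last, the flow has its own buffer of $b$ flits. A flit may enter a buffer only if there is a free place at the start of the cycle.

A protocol has *bounded buffers* if $b$ is finite and independent of the message lengths, deadlines, and periods. It may depend on the network and the routes.

### B. Messages and Sporadic Flows

A flow $f_i$ of a flow set $\mathbf F$ has the following parameters:

- a static route of $\eta_i\le\eta$ distinct links;
- the maximum number $C_i$ of flits in a message;
- the minimum time $T_i$ between two releases;
- the relative deadline $D_i\le T_i$.

The numbers $C_i,T_i,D_i$ are positive integers. Messages may be released at any cycle boundary. We write $\mathbf F_\lambda$ for the set of flows that use link $\lambda$.

### C. Problem Definition

A flow set is *feasible* if, for every legal release pattern, some schedule at speed 1 meets all deadlines. This schedule may know the future and use unlimited buffers.

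A protocol has *speedup factor* $\sigma(\eta)$ if, at that speed, it meets all deadlines of every feasible flow set with routes of at most $\eta$ links. We seek a bounded-buffer protocol with the smallest speedup factor, together with a schedulability test.

**Definition 1 (Link Test).** A flow set passes the *link test* if

$$C_i+\eta_i-1\le D_i\qquad\text{for every flow } f_i,\tag{1}$$

$$\sum_{f_j\in\mathbf F_\lambda}C_j/T_j\le1\qquad\text{for every link }\lambda,\tag{2}$$

$$\sum_{f_j\in\mathbf F_\lambda:\ D_j\le D_i}C_j\le D_i\qquad\text{for every link }\lambda\text{ and every } f_i\in\mathbf F_\lambda.\tag{3}$$

Every feasible flow set passes the test. Eq. (1) follows from a single message, Eq. (2) from periodic releases over a long interval, and Eq. (3) from a simultaneous release. Eqs. (2) and (3) are consequences of the uniprocessor demand condition [8] for the link $\lambda$ alone. The test takes polynomial time.

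## III. Existing Approaches

### A. Summary of Existing Results

The analyses in [2]–[5] concern response times under fixed-priority wormhole switching. Burns et al. [6] change the flow control to prevent one message from repeatedly blocking another. Zheng and Shin [9] test real-time channels link by link, using a separate delay bound for each link. These works do not bound the loss against an optimal schedule.

The closest guarantees come from packet routing. Leighton, Maggs, and Rao [10] route a given batch of packets in time linear in congestion plus dilation, with constant queues. Andrews et al. [11] extend this to sessions with reserved rates $r_i$ and obtain per-packet delay $O(1/r_i+\eta_i)$. To apply their result to sporadic flows, the densities $C_i/D_i$ must have a bounded sum on every link. Feasibility does not imply this.

**Example 1.** Consider $n$ flows on a single link, with $C_k=2^k$, $D_k=2^{k+1}$, and $T_k=2^{n+1}$ for $k=1,\dots,n$. Earliest-deadline-first scheduling meets all deadlines, but the densities sum to $n/2$. Static reservation thus has no finite speedup factor, even for $\eta=1$. ∎

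Adler et al. [12] show that buffers can increase the number of messages delivered on time on a line by a logarithmic factor. Miller et al. [13] trade buffer space against bandwidth without deadlines. Recent work on multi-hop deadlines considers timely throughput [14] or rate-based traffic in wireless networks [15]. We know of no earlier bounded-buffer protocol with a proven speedup factor sublinear in $\eta$ for our problem.

### B. Speedup Required by Wormhole Switching and SP²

Under SP², two flows that share a link never progress in the same cycle. Under fixed-priority wormhole switching, each link serves the highest-priority flow that has both a waiting flit and buffer space.

**Lemma 1.** *Let a route pass the links $\lambda_1,\dots,\lambda_n$ in this order, and let $J_1,\dots,J_n$ be consecutive intervals of cycles. A flit that is released no earlier than the start of $J_1$ and delivered by the end of $J_n$ crosses some $\lambda_j$ during $J_j$.*

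*Proof.* Take the smallest $j$ such that the flit crosses $\lambda_j$ by the end of $J_j$. The flit is released (if $j=1$) or crosses $\lambda_{j-1}$ (if $j>1$) no earlier than the start of $J_j$. ∎

**Theorem 1.** *For every odd $\eta$, there is a feasible flow set on which every SP² schedule needs speed at least $(\eta+1)/4$. The same holds for fixed-priority wormhole switching with any priority order and any $b\ge2$.*

*Proof.* Write $\eta=2n-3$ and take $n$ flows. Each pair of flows has a link used by exactly that pair. Each flow passes its $n-1$ shared links, joined by $n-2$ private links. All flows have $C=n\eta$ and $D=T=2(C+\eta)$.

In a round of two cycles, every link can move one flit of each of its flows. A message needs $C+\eta-1$ rounds, so the set is feasible.

Under SP², at most one flow progresses per cycle. A simultaneous release requires $n(C+\eta-1)\le\sigma D$, so $\sigma\ge(n-1)/2=(\eta+1)/4$.

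For wormhole switching, let $f$ be the flow of lowest priority, with shared links $\lambda_1,\dots,\lambda_{n-1}$ in route order. Let $J_1,\dots,J_{n-1}$ be consecutive intervals of $C+\eta$ cycles. Release $f$ at the start of $J_1$, and release the other flow of $\lambda_j$ at the start of $J_j$. That flow runs undisturbed, finishes within $J_j$, and leaves $\lambda_j$ free for only $\eta$ cycles of $J_j$. By Lemma 1, at most $(n-1)\eta<C$ flits of $f$ are delivered by the end of $J_{n-1}$. Hence $\sigma D>(n-1)(C+\eta)$. ∎

## IV. Paced Progressing Switching

In the proof of Theorem 1, each flow takes a whole link although a share would suffice. PPS therefore limits each flow to a rate proportional to its density. By Example 1, these rates can still overload a link. The link then refuses the flows with longer deadlines. We will show that overload is exponentially rare in the speed, so that at speed $O(\log\eta)$ all links of a route are usually available together.

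The design uses several known ideas. Running at the density is the average-rate rule of Yao et al. [16]. Frames of different lengths, with priority for shorter frames, appear in stop-and-go queueing [17]. Choosing injection phases by the local lemma follows [10], [11].

Throughout Sections IV and V, the flow set passes the link test, time is counted in cycles, and

$$L=\lceil\log_2(32\eta)\rceil,\qquad\sigma=2048\,L.$$

### A. Windows and Frames

A *dyadic interval* is a set of cycles $[n2^k,(n+1)2^k)$ with integers $n$ and $k\ge0$. Two dyadic intervals are either nested or disjoint.

**Definition 2 (Windows and Frames).** Let $W_i$ be the largest power of two that is at most $\sigma D_i$. Let $m_i$ be the smallest power of two that is at least $\max\{C_i,\eta_i\}$. Set

$$p_i=\frac{W_i}{4m_i}.$$

The *window* of a message of $f_i$ released at cycle $r$ is $[r,r+W_i)$. *Frame $n$* of $f_i$ is $[np_i,(n+1)p_i)$.

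Eq. (1) gives $m_i<2D_i$, and we have $W_i>\sigma D_i/2$. Hence $p_i$ is a power of two with

$$p_i>\sigma/16=128L.\tag{4}$$

A window contains at least $4m_i-1$ complete frames. The windows of one flow are disjoint, since $W_i\le\sigma T_i$.

**Definition 3 (Long and Short Flows).** A flow is *long* if $C_i\ge\eta_i$, and *short* otherwise. For a short flow, let $c_i$ be the smallest power of two that is at least $C_i$, and let $G_i=2m_i/c_i$. Then $G_i$ is a power of two with $2\le G_i<4\eta$. Each short flow has a *phase* $\varphi_i\in\{0,\dots,G_i-1\}$, chosen offline by Lemma 3.

### B. Local Arbitration

Every link $\lambda$ applies three rules.

1. **Request.** At the start of each of its frames, $f_i$ requests $\lambda$ if one of its flits is waiting in front of $\lambda$ and its buffer behind $\lambda$, if any, is empty. A short flow requests its first link only in frames $n\equiv\varphi_i\pmod{G_i}$. A request is *current* throughout its frame, even after it has been served.

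2. **Grant.** A request of a long flow $f_i$ *fits* in a cycle if
$$\sum_j 1/p_j\le1/16,$$
where the sum ranges over the long flows $f_j$ with $W_j\le W_i$ that have a current request for $\lambda$. In the middle of its frame, the request is *granted* if it has fit in at least $p_i/4$ cycles, and is *refused* otherwise. A request of a short flow is always granted in the middle of its frame.

3. **Serve.** In each cycle, the link takes a granted, current, unserved request with the shortest frame, if there is one. It serves the request by transmitting the oldest waiting flit of that flow.

The waiting flit can leave only through $\lambda$, and the empty buffer can be filled only through $\lambda$. Thus Rule 3 can always be carried out, and $b=1$ suffices.

## V. PPS Scheduling Analysis

For the analysis, we let a message make requests only in frames contained in its window, and we delete its remaining flits when the window ends. We will show that every message is delivered within these frames, so this convention never changes the schedule.

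**Lemma 2.** *Let $\lambda$ be a link and $I$ a dyadic interval of length $s$. Consider the flows $f_j\in\mathbf F_\lambda$ with $W_j\le s$.*

*(a) Their values $C_j$ sum to at most $2s/\sigma$.*

*(b) Their messages whose windows meet $I$ contain at most $4s/\sigma$ flits in total.*

*Proof.* These flows have $D_j<2s/\sigma$, so Eq. (3) gives (a). The messages in (b) are released within an interval of fewer than $2s$ cycles. Hence $f_j$ contributes at most $1+2s/(\sigma T_j)$ messages. Multiply by $C_j$, sum over $j$, and apply (a) and Eq. (2). ∎

### A. Choosing the Phases

The *slots* of a short flow $f_i$ on its $h$-th link are its frames $n\equiv\varphi_i+h-1\pmod{G_i}$. They recur every

$$\pi_i=G_ip_i=\frac{W_i}{2c_i}$$

cycles.

As long as all requests of a short flow are served, a flit injected in frame $n$ crosses the $h$-th link in frame $n+h-1$. Indeed, its predecessor is at least $G_i\ge2$ frames ahead and has already left the next buffer. So each flit requests each link exactly once, and does so in a slot.

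Fix a link $\lambda$ and a power of two $s$. Consider the short flows on $\lambda$ with $p_i\le s<W_i$. They satisfy $s<W_i=4m_ip_i<8\eta s$, so $W_i$ takes at most $L$ different values among them. Since $1/\pi_i<4C_i/W_i$, Lemma 2(a) shows that each value contributes at most $8/\sigma$ to the sum of the $1/\pi_i$. Therefore

$$\sum_{\substack{f_i\in\mathbf F_\lambda\text{ short}\\ p_i\le s<W_i}}\frac1{\pi_i}\ \le\ \frac{8L}{\sigma}=\frac1{256}.\tag{5}$$

For a dyadic interval $I$, let $Y(\lambda,I)$ be the number of short flows with $p_i\le|I|<\pi_i$ that have a slot on $\lambda$ inside $I$.

**Lemma 3.** *There are phases such that $Y(\lambda,I)\le|I|/8$ for every link $\lambda$ and every dyadic interval $I$. They can be found in expected polynomial time.*

*Proof.* We use the following theorem of Moser and Tardos [18]. Let finitely many events be determined by independent random variables, and call two events neighbors if they share a variable. Suppose that numbers $x(E)\in(0,1)$ satisfy

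$$\Pr[E]\le x(E)\prod_{E'\text{ neighbor of }E}\bigl(1-x(E')\bigr)$$

for every event $E$. Then repeatedly resampling the variables of an occurring event reaches an assignment that avoids all events. The expected number of resamplings is at most $\sum_E x(E)/(1-x(E))$.

Choose the phases independently and uniformly. Let $E(\lambda,I)$ be the event $Y(\lambda,I)>s/8$, where $s=|I|$. It *involves* the short flows on $\lambda$ with $p_i\le s<\pi_i$. We discard events that involve no flow.

An involved flow has a slot in $I$ with probability $s/\pi_i$. By Eq. (5), $Y=Y(\lambda,I)$ is a sum of independent indicators with mean at most $s/256$. Markov's inequality for $e^{Y}$ gives

$$\Pr[E(\lambda,I)]\le\exp\bigl((e-1)s/256-s/8\bigr)\le e^{-3s/32}.$$

Next we count neighbors. Shifting $I$ by the largest involved $\pi_i$ does not change the event, and this shift is less than $4\eta s$. So it suffices to keep fewer than $4\eta$ events for each pair $(\lambda,s)$. A flow is involved for at most $\eta$ links and $\log_2G_i\le2\eta$ lengths, and hence in at most $8\eta^3$ events.

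Each involved flow contributes at least $1/(4\eta)$ to the mean of $Y$. Thus an event involves at most $\eta s/64$ flows and has at most $\eta^4s/8$ neighbors.

Set $x(E(\lambda,I))=e^{-|I|/16}$. By Eq. (4), all these numbers are at most $e^{-8L}\le(32\eta)^{-8}$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, the product over the neighbors is at least

$$\exp\bigl(-2\cdot(\eta^4s/8)\cdot(32\eta)^{-8}\bigr)\ge e^{-s/32}.$$

The condition of the theorem follows. There are at most $8\eta^3|\mathbf F|$ events, and each can be evaluated in polynomial time. ∎

We fix such phases. They do not depend on the release pattern.

### B. Serving the Granted Requests

**Lemma 4.** *Every granted request is served within its frame.*

*Proof.* Suppose not. Among the granted requests that are not served, take one whose frame $I$ ends first. Let $\lambda$ be its link and $s=|I|$.

In every cycle of the second half of $I$, the link serves another request with a frame of length at most $s$. That frame meets $I$ and is therefore contained in $I$. So more than $s/2$ granted requests for $\lambda$ have their frames in $I$. We now bound their number from above.

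*Long flows.* In any cycle, the values $1/p_j$ of all fitting requests sum to at most $1/16$. This follows from Rule 2 applied to a fitting request with the largest $W_j$. Summed over the cycles of $I$, the total is at most $s/16$. Each granted request with its frame in $I$ contributes at least $1/4$. Hence there are at most $s/4$ of them.

*Short flows.* All their requests whose frames end before $I$ ends are served. So each of their requests for $\lambda$ within $I$ lies in a slot and belongs to a different flit. There are three cases:

- Flows with $W_j\le s$ make at most $4s/\sigma$ requests, by Lemma 2(b).
- A flow with $\pi_j\le s<W_j$ has $s/\pi_j$ slots in $I$. By Eq. (5), these flows make at most $s/256$ requests.
- Flows with $p_j\le s<\pi_j$ make at most $s/8$ requests, by Lemma 3.

Flows with $p_j>s$ have no frame in $I$. Thus the short flows make fewer than $s/4$ requests. The total is less than $s/2$, a contradiction. ∎

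### C. Bounding the Refused Requests

Fix a link $\lambda$. Consider a message of a long flow $f_j\in\mathbf F_\lambda$. Its *boxes* are the dyadic intervals of length $W_j$ that meet its window. There are at most two, and we give each the *height* $1/p_j$. Boxes of different messages are counted separately.

For a dyadic interval $I$ and a cycle $t\in I$, let $\psi_I(t)$ be the total height of the boxes $B$ with $t\in B\subseteq I$. The next proof is the stopping-time argument of John and Nirenberg [19].

**Lemma 5.** *In every dyadic interval $I$, at most $|I|/(32\eta)$ cycles satisfy $\psi_I(t)>1/16$.*

*Proof.* For a box of $f_j$, length times height equals $4m_j<8C_j$. By Lemma 2(b),

$$\sum_{t\in I}\psi_I(t)\le16\cdot\frac{4|I|}{\sigma}=\varepsilon|I|,\qquad\text{where }\varepsilon=\frac1{32L}.\tag{6}$$

We prove by induction on $n$ that, in every dyadic interval $I$, at most $2^{-n}|I|$ cycles satisfy $\psi_I(t)>2\varepsilon n$. The case $n=0$ is trivial.

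Let $n\ge1$. For a dyadic $J\subseteq I$, let $u(J)$ be the total height of the boxes $B$ with $J\subseteq B\subseteq I$. Consider the maximal intervals $J$ with $u(J)>2\varepsilon$. They are disjoint, and by Eq. (6) their total length is at most $|I|/2$. In particular, none of them is $I$.

Outside these intervals, $\psi_I(t)=u(\{t\})\le2\varepsilon$. Inside such a $J$, with dyadic parent $J'$, we have

$$\psi_I(t)=u(J')+\psi_J(t)\le2\varepsilon+\psi_J(t).$$

By the induction hypothesis, at most $2^{-(n-1)}|J|$ cycles of $J$ satisfy $\psi_I(t)>2\varepsilon n$. Summing over $J$ completes the induction.

Finally, take $n=L$. Then $2\varepsilon L=1/16$ and $2^{-L}\le1/(32\eta)$. ∎

**Lemma 6.** *A message of a long flow $f_i$ has fewer than $m_i$ refused requests on all its links together.*

*Proof.* Suppose that a request of the message for $\lambda$ does not fit in cycle $t$. Let $I$ be the dyadic interval of length $W_i$ that contains $t$. Every flow in the sum of Rule 2 has a window that contains $t$, and hence a box $B$ with $t\in B\subseteq I$. Thus $\psi_I(t)>1/16$ on $\lambda$.

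The window of the message meets at most two such intervals $I$. By Lemma 5, the number of these pairs $(\lambda,t)$ is at most $2\eta\cdot W_i/(32\eta)=W_i/16$. Each refused request accounts for more than $p_i/4$ pairs. So fewer than $W_i/(4p_i)=m_i$ requests are refused. ∎

**Theorem 2.** *Let a constrained-deadline sporadic flow set with routes of at most $\eta$ links pass the link test. Then PPS, with one-flit buffers and the phases of Lemma 3, meets all deadlines at speed $2048\lceil\log_2(32\eta)\rceil$.*

*Proof.* Consider a message of $f_i$, and number the complete frames in its window from 1. There are at least $4m_i-1$ of them.

Suppose that $f_i$ is short. By Lemma 4, all its requests are served. Its last flit is injected by frame $C_iG_i\le2m_i$ and delivered by frame $2m_i+\eta_i-1\le3m_i-1$.

Suppose that $f_i$ is long. Call a complete frame of the window *clean* if no request of the message is refused in it. By Lemma 6, there are at least $3m_i$ clean frames. By Lemma 4, all requests of the message in a clean frame are served.

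We claim that flit $k$ has crossed the $h$-th link by the end of clean frame number $2(k-1)+h$, and use induction on this number. At the start of that frame, the induction hypothesis gives two facts:

- Flit $k$ has crossed link $h-1$, if $h>1$.
- Flit $k-1$, if it exists, has crossed link $h$, and also link $h+1$ if there is one.

So either flit $k$ has already crossed link $h$, or it requests that link and is served. This proves the claim.

The message is therefore delivered within $2(C_i-1)+\eta_i<3m_i$ clean frames. In both cases, delivery takes at most $W_i\le\sigma D_i$ cycles. ∎

A clean frame plays the role of a simultaneous progression in SP²: every flit that is ready moves forward. Under PPS, clean frames arise without any coordination between the links.

## VI. Optimality of PPS

### A. A Lower Bound for Bounded Buffers

**Theorem 3.** *For every $\eta\ge128$, there is a two-dimensional mesh with prescribed non-minimal routes of at most $\eta$ links and the following property. For every $b\ge1$, some feasible flow set on these routes has a release pattern for which every schedule with $b$-flit buffers needs speed at least $(\log_2\eta-7)/2400$.*

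We arrange the flows in a binary tree whose levels can all be made to compete for one link at a time. With small buffers, a stalled flow cannot use the rest of its route, so the loads of the levels add up. The main work is to show that, with unlimited buffers, the set is feasible under *every* release pattern. For this, the flows of a tree node visit the same links in different orders, so that no release pattern follows many of them closely.

**The flows.** Let $H=\lfloor(\log_2\eta-4)/3\rfloor$. Consider the complete binary tree with leaves $x\in\{0,1\}^H$. A node $v$ of height $k$ is a string of length $H-k$, and its leaves are the strings $vy$ with $y\in\{0,1\}^k$. A leaf counts as its own ancestor.

Node $v$ has one flow $f_{v,a}$ for each *mask* $a\in\{0,1\}^k$. This flow *visits* the leaves $vy$ in the lexicographic order of $y\oplus a$, where $\oplus$ is bitwise exclusive or. With $N=2b\eta$ and $M=2^HN$, its parameters are

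$$C=M,\qquad D=\Delta_k:=800\cdot2^kM,\qquad T=3\Delta_H.$$

**The routes.** The total number $V$ of visits satisfies $2^H\le V<2^{2H+1}$. Take a mesh with $2V$ columns and $2^H+V$ rows. Each leaf $x$ owns a row, called row $x$. Each visit owns a column in the left half, a column in the right half, and one of the remaining rows.

A visit to $x$ runs along row $x$ from its left column to its right column, and so crosses the middle link $\lambda_x$ of that row. To reach the next visit, the flow follows the right column to the current visit's own row. It follows that row to the left column of the next visit, and that column to the next leaf's row.

Only the flows of the ancestors of $x$ use the links of row $x$. Every link outside the leaf rows, including the links of the cores, is used by at most one flow. A route repeats no link and has at most $2^H\cdot8V\le2^{3H+4}\le\eta$ links.

**Lemma 7.** *For some release pattern, every schedule with $b$-flit buffers that meets all deadlines has speed $\sigma\ge H/800$.*

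*Proof.* Read each leaf $x$ as an integer, and let $J_x$ be the time interval $[x\Delta_0,(x+1)\Delta_0)$. Release all flows of a node at the start of the interval of its smallest leaf. They are due at the end of the interval of its largest leaf.

During $J_x$, only flows of ancestors of $x$ deliver flits, and there are fewer than $2^{H+1}$ such flows. A flit delivered during $J_x$ either crosses $\lambda_x$ during $J_x$ or is in a router buffer when $J_x$ starts. The number of deliveries during $J_x$ is therefore at most

$$\sigma\Delta_0+2^{H+1}b\eta=(800\sigma+1)M.$$

There are $2^H$ intervals and $(H+1)2^HM$ flits. Hence $H+1\le800\sigma+1$. ∎

The next lemma says that no ordering of the leaves resembles many of the mask orders. Reversing coordinates to obtain orders with short common subsequences is an idea used by Beame et al. [20].

**Lemma 8.** *Let some of the strings $y\in\{0,1\}^d$ carry a number $t_y$. For each mask $a\in\{0,1\}^k$ with $k\ge d$, let $S_a$ be a set of such strings. Suppose that $t_y$ is strictly increasing on $S_a$ in the lexicographic order of $y\oplus(a_1,\dots,a_d)$. Then the average of $|S_a|$ over all masks is at most $3^{d/2}$.*

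*Proof.* Two masks $a,a'$ induce the same order on $S_a\cap S_{a'}$. So any two strings in this intersection first differ at a position where $a$ and $a'$ agree. If the masks agree in $g$ of the first $d$ positions, then $|S_a\cap S_{a'}|\le2^g$. For independent uniform masks, $\mathbb E[2^g]=(3/2)^d$. By the Cauchy–Schwarz inequality,

$$\bigl(\mathbb E|S_a|\bigr)^2\le2^d\sum_y\Pr[y\in S_a]^2=2^d\,\mathbb E|S_a\cap S_{a'}|\le3^d.\qquad∎$$

**Lemma 9.** *The flow set is feasible.*

*Proof.* Fix any legal release pattern. We may assume that all messages have $M$ flits.

*The schedule.* Divide time into *rounds* of $100\cdot2^H$ cycles, and let $A_k=4N2^k$. The deadline $\Delta_k$ equals $2A_k$ rounds. A message of height $k$ is *active* in the first $A_k$ complete rounds after its release. We split it into $N2^k$ *batches* of $2^{H-k}$ flits.

Let $\alpha_w(t)\in[0,1]$ be the fraction of the flows of node $w$ that are active in round $t$. For $j\ge1$, row $x$ is *$j$-blocked* for a message of height $k$ in round $t$ if

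$$\sum_{\substack{w\text{ ancestor of }x\\ \text{height}(w)\le k-j}}\alpha_w(t)>1.$$

A *walk* of a message assigns a link of its route to each of its active rounds, without ever moving backwards along the route. The *rank* of the message is the smallest $j\ge1$ such that every walk spends at most $A_k/2$ rounds on links of $j$-blocked rows. The rank exists, since nothing is $(k+1)$-blocked.

A message of rank $j$ is scheduled as follows. In each active round, every link of its route that is not in a $j$-blocked row forwards the oldest batch waiting at the start of the round, if there is one.

*Deadlines.* If the message is unfinished after its active rounds, imagine that it continues without blocking. Let $c(n,h)$ be the round, counted from the first active one, in which batch $n$ crosses the $h$-th link. It is the first round after $\max\{c(n-1,h),c(n,h-1)\}$ in which that link is unblocked. Terms with an index 0 are taken to be 0.

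Trace this maximum back from the last batch on the last link. This partitions the rounds up to completion into at most $N2^k+\eta-1$ intervals. Each interval belongs to a link that is blocked in all its rounds except the last, and these links appear in route order. By the definition of the rank, at most $A_k/2$ of the rounds are blocked. So the message finishes within

$$N2^k+\eta-1+A_k/2\le A_k$$

rounds. It is delivered while active, and hence before its deadline.

*High ranks are rare.* Let $\gamma=\sqrt3/2$. Fix a node $v$ of height $k$, a round $t$, and an integer $j\ge1$. Let $\mathcal A$ be the set of masks $a$ such that $f_{v,a}$ has a message of rank greater than $j$ that is active in round $t$. We claim that

$$\frac{|\mathcal A|}{2^k}\le\frac{2\gamma^j}{1-\gamma}.\tag{7}$$

For each $a\in\mathcal A$, fix a walk with more than $A_k/2$ rounds in $j$-blocked rows. For $j\le d\le k$, define $\Phi_d(a)$ as follows. For every round $t'$ in which the walk is in some leaf row $x$, add $\alpha_w(t')$, where $w$ is the ancestor of $x$ of height $k-d$. For $a\notin\mathcal A$, set $\Phi_d(a)=0$. By the definition of blocking,

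$$\sum_{d=j}^k\Phi_d(a)>A_k/2\qquad\text{for all }a\in\mathcal A.\tag{8}$$

Fix $d$. All the chosen walks lie in the set $R$ of rounds at distance less than $A_k$ from $t$. The period is $6A_H$ rounds, so each flow has at most one message that is active in $R$. Hence $\sum_{t'\in R}\alpha_{vy}(t')\le A_{k-d}$ for every $y\in\{0,1\}^d$.

Give $y$ a random mark $t_y$, equal to $t'\in R$ with probability $\alpha_{vy}(t')/A_{k-d}$. With the remaining probability, $y$ has no mark. For $a\in\mathcal A$, let $S_a$ contain the marked strings $y$ such that, in round $t_y$, the walk of $a$ is in the row of a leaf of $vy$. For the other masks, let $S_a=\emptyset$. Then $\Phi_d(a)$ equals $A_{k-d}$ times the expected size of $S_a$.

A walk is on one link per round, and it passes the subtrees $vy$ in the order of its mask. So Lemma 8 applies to every outcome of the marks. The average of $\Phi_d(a)$ over all masks is therefore at most

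$$A_{k-d}\,3^{d/2}=A_k\gamma^d.$$

Summing over $d\ge j$ and comparing with Eq. (8) proves Eq. (7).

*Link capacity.* A link outside the leaf rows carries at most one batch per round. Now fix a link of row $x$ and a round $t$. If a fraction $\beta$ of the flows of some node use this link, they send $\beta\,2^H$ flits. It suffices to show that these fractions sum to at most 100 over the ancestors of $x$.

If the values $\alpha_w(t)$ of these ancestors sum to at most 1, we are done. Otherwise, let $k^*$ be the smallest height at which the sum, taken from the leaf upwards, exceeds 1. The heights up to $k^*$ contribute at most 2.

For a message of height $k^*+j$ with $j\ge1$, the row is $j'$-blocked for every $j'\le j$. So the message uses the link only if its rank exceeds $j$. By Eq. (7), the total is at most

$$2+\sum_{j\ge1}\frac{2\gamma^j}{1-\gamma}=2+\frac{2\gamma}{(1-\gamma)^2}<99.$$

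All these flits are waiting at the start of the round, so they can be sent within it. ∎

*Proof of Theorem 3.* The mesh and the routes depend only on $\eta$. Combine Lemmas 7 and 9 with $H\ge(\log_2\eta-7)/3$. ∎

Since every feasible flow set passes the link test, Theorems 2 and 3 give our main result.

**Corollary 1.** *For constrained-deadline sporadic flows with arbitrary static routes of at most $\eta$ links, the optimal speedup factor of a bounded-buffer protocol is $\Theta(\log\eta)$. PPS attains this order with local arbitration and one-flit buffers.*

### B. A Lower Bound for the Link Test

Larger buffers do not remove the logarithm from Theorem 2.

**Theorem 4.** *For every power of two $\eta$, there is a flow set on a directed line of $\eta$ links that passes the link test but needs speed at least $(\log_2\eta+1)/2$, even with unlimited buffers.*

*Proof.* Number the links $0,\dots,\eta-1$. For every dyadic block of $2^k$ links, take a flow along that block with $C=2^k$, $D=2^{k+1}$, and $T=2\eta$. Eqs. (1)–(3) hold, since each link carries one flow of each size.

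Release each flow at time $2x$, where $x$ is its first link. By Lemma 1, every flit that arrives on time crosses some link $y$ during the time interval $[2y,2y+2)$. There are $(\log_2\eta+1)\eta$ flits and only $2\sigma\eta$ such transmissions. ∎

## VII. Implementation Considerations

PPS keeps the virtual channels and credits of a wormhole router. For each of its flows, an output port stores the exponents of $W_i$ and $p_i$, the request state, and one counter. It evaluates the prefix sums of Rule 2 and reads frame boundaries from the common cycle counter. Only the sources need the phases. No information about releases or congestion is exchanged beyond the usual credits.

Theorem 2 can also be read as a sufficient test for given hardware. At speed 1, a flow set is schedulable by PPS if it passes the link test with $\lfloor D_i/\sigma\rfloor$ and $\lfloor T_i/\sigma\rfloor$ in place of $D_i$ and $T_i$, where $\sigma=2048\lceil\log_2(32\eta)\rceil$.

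We have not optimized the constant 2048. At the route lengths of current chips, it outweighs the asymptotic advantage over the bounds of Theorem 1. We therefore make no claim of better performance on such chips.

## VIII. Conclusion

For constrained-deadline sporadic flows on arbitrary static routes, we have solved the scheduler design problem for bounded buffers up to a constant factor in speed. The optimal speedup factor is $\Theta(\log\eta)$, whereas SP² and fixed-priority wormhole switching need $\Omega(\eta)$. Bounded buffers alone force the logarithmic loss. Local arbitration, one-flit buffers, and a link-by-link uniprocessor test cost only a further constant factor.

Our results do not determine the best constant, or the best factor when several flows must share a virtual channel. Theorem 3 uses non-minimal routes, so it also does not settle the optimal factor for dimension-ordered routing.
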